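# The Sharp Cost of Minimal Samples in Rigid Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much accuracy is lost when a rotation or a rigid motion is computed from a minimal sample of noisy correspondences. Let $m$ be the minimal sample size, and suppose that some transformation fits a set of at least $m$ correspondences, each within its own threshold. We prove that the weighted least-squares fit of some $m$ of them fits the whole set within $m+1$ times the thresholds. This holds in every dimension, for every point configuration and at every noise level. No solver that is exact on exact data has a smaller factor. With one common threshold no weights are needed, and the factor is still optimal for rotations and for rigid motions in odd dimensions. In particular, it is exactly 3 for image stitching and 4 for 3D registration.

We also show that exhaustive RANSAC, run with a grid of sample weights, approximates the optimal truncated $L_2$-loss within a factor arbitrarily close to $m^2+1$. Without weights the ratio is unbounded already in the plane, and no exact minimal solver can guarantee less than $m+1$.

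## 1. Introduction

A minimal sample that contains only inliers can still produce a poor model. Usually this is blamed on bad luck, such as drawing points that lie close together. But there are instances where every sample is poor.

As an example, place three unit vectors $120^\circ$ apart, slightly below the equator, and match each to its mirror image above the equator. The identity rotation has the same small residual $\epsilon$ on all three. Any two of the correspondences are fitted exactly by a rotation, and that rotation misses the third by almost $3\epsilon$. Could a different instance force $10\epsilon$?

The question is suggested by the work of Ask, Enqvist and Kahl [2]. Their outlier rejection rests on the observation that one correspondence can be fitted exactly at the price of doubling the threshold [2, Proposition 1]. Their experiments show that RANSAC misses the optimal truncated $L_2$-fit even when all minimal samples are tried. We prove that the price of fitting $k$ correspondences is at most $k+1$, for every $k$ up to the minimal sample size, and we use this to bound the gap seen in those experiments.

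**Related work.** The effect of noise on minimal samples in RANSAC [9] is the motivation for local optimization [6]. Error bounds for robust estimators, as in [3], typically depend on the conditioning of the data.

Bounds that hold for all configurations come from point pattern matching. With a common threshold, Goodrich, Mitchell and Orletsky [10] align one point at a time and obtain the factor 4 in the plane and about 8 in space. Cho and Mount [4] reduce the planar factor to about 3.14 by aligning midpoints, and show that it tends to 3 for small noise. Choi and Goyal [5] obtain 4 in space from two correspondences and a free rotation about their axis. Anosova and Kurlin [1] obtain a factor of order $p^2$ for orthogonal maps of $\mathbb{R}^p$. These methods select the sample from one point set alone, which makes them faster when correspondences are unknown.

The closest result for individual thresholds is by Jubran, Maalouf, Kimmel and Feldman [13]. They show that some minimal sample in $\mathbb{R}^p$ increases every residual by at most a factor $(1+\sqrt2)^p$. Their solver needs no weights, and it gives the ratio $(1+\sqrt2)^{2p}$ for squared losses.

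For linear models much more is known. Maximal volume gives the factor $k+1$ in rank-$k$ approximation [11], and volume sampling [8] gives $d+1$ in least-squares regression with $d$ parameters [7]. We borrow the choice of sample, and an identity for volumes, from this literature. The linear arguments do not apply directly, since a minimal sample for a rigid motion spans only a hyperplane and in general cannot be interpolated.

**Contributions.** The main result is the factor $m+1$ for the standard least-squares solver, together with a matching lower bound. For registration with known individual thresholds, it replaces $(1+\sqrt2)^p$ by the optimal value $p+1$. The proof selects the sample by the volume of the *midpoints* between matched points. The direction that the sample does not span is controlled by the fact that a rotation always attains its largest displacement on a whole plane.

The second result concerns the truncated $L_2$-loss. With a grid of weights, the ratios of about 34 and 198 that [13] gives for planar and spatial registration are reduced to essentially 5 and 10. Our lower bounds here are 3 and 4, so this part is not tight.

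## 2. Problem Formulation

**Models.** We are given correspondences $(x_i,y_i)$, $i=1,\dots,n$, in $\mathbb{R}^p$, where $p\ge2$. A transformation $Tx=Rx+t$ with $R\in SO(p)$ has residuals
$$r_i(T)=|Tx_i-y_i|.$$
In the *rotation problem* we require $t=0$, and the minimal sample size is $m=p-1$. In the *registration problem* $t$ is free and $m=p$. We assume $n\geq m$. Statements apply to both problems unless one is named. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Example.** Stitching is the rotation problem with $p=3$ and unit vectors. Image registration is the registration problem with $p=2$. These are the problems treated in [2], and both have $m=2$.

**Samples.** Each correspondence has a threshold $\epsilon_i>0$ and a weight $w_i=\epsilon_i^{-2}$. It is an *inlier* to $T$ if $r_i(T)\le\epsilon_i$.

**Definition 1.** *A* fit *of a sample $S$ is a transformation minimizing $\sum_{i\in S}w_i r_i(T)^2$.*

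Fits are available in closed form [12, 15]. With a common threshold they are ordinary least-squares solutions.

**Problem 1.** *Find the smallest $C$ such that, whenever $I$ is a set of at least $m$ inliers to some transformation, there is a minimal sample $S\subseteq I$ whose fits satisfy $r_i\le C\epsilon_i$ for all $i\in I$.*

Our lower bounds apply to a wider class of solvers.

**Definition 2.** *A minimal solver is* exact *if, whenever some transformation has zero residuals on the sample, the solver returns such a transformation.*

**A reformulation.** Let $T^*$ be the transformation we compare with. After replacing $x_i$ by $T^*x_i$, we may assume that $T^*$ is the identity. Put
$$u_i=\frac{x_i+y_i}{2},\qquad v_i=\frac{y_i-x_i}{2},\qquad D=R-\mathrm{Id},\qquad E=R+\mathrm{Id}.$$
Then $D^TD+E^TE=4\,\mathrm{Id}$, and
$$Tx_i-y_i=(Du_i+t)-Ev_i,\qquad |Ev_i|\le 2|v_i|=r_i(T^*). \tag{1}$$
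It is therefore enough to bound $Du_i+t$, the displacement of the midpoint.

## 3. Fitting from a Sample

**Theorem 1.** *Let $I$ be a set of inliers to $T^*$ and let $1\le k\le\min(m,|I|)$. There is a sample $S\subseteq I$ of size $k$ and a fit $T$ of $S$ such that*
$$r_j(T)\le(k+1)\,\epsilon_j\quad\text{for all } j\in I. \tag{2}$$
*More precisely, in the notation of Section 2,*
$$|Du_j+t|\le k\,\epsilon_j\quad\text{for all } j\in I. \tag{3}$$
*If $k=m$, then $S$ can be chosen so that this holds for every fit of $S$.*

We need four lemmas. The first bounds the displacement on the sample itself.

**Lemma 1.** *Let $X,Y\in\mathbb{R}^{p\times s}$ and let $R$ minimize $\|RX-Y\|_F$ over $SO(p)$. With $U=(X+Y)/2$ and $Z=RX-Y$,*
$$\|DU\|_F^2+\tfrac14\|EZ\|_F^2\le\|X-Y\|_F^2. \tag{4}$$

*Proof.* The space $\mathbb{R}^p$ is the orthogonal sum of the fixed space of $R$ and of planes on which $R$ acts as a rotation. All three terms of (4) split over this sum. On the fixed space, $D=0$, $E=2\,\mathrm{Id}$ and $Z=X-Y$, so equality holds.

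Consider a plane with rotation angle $\varphi$ and identify it with $\mathbb{C}$. Let $\xi,\zeta\in\mathbb{C}^s$ be the projections of $X$ and $R^{-1}Y$ onto this plane. Changing the angle in this plane alone cannot improve $R$, so $|e^{i\psi}\xi-\zeta|$ is minimal at $\psi=0$. Hence the Hermitian product $\langle\xi,\zeta\rangle$ is real and non-negative.

Put $\alpha=|\xi|^2+|\zeta|^2$ and $\beta=2\langle\xi,\zeta\rangle\ge0$. The plane contributes
$$\tfrac12(1-\cos\varphi)(\alpha+\beta\cos\varphi),\qquad \tfrac12(1+\cos\varphi)(\alpha-\beta),\qquad \alpha-\beta\cos\varphi$$
to the three terms. The third minus the first two equals $\frac12\beta(1-\cos\varphi)^2\ge0$. □

Let $W(R)$ be the eigenspace of $D^TD$ for its largest eigenvalue $\|D\|^2$. By the decomposition just used, $W(R)$ is invariant under $R$, and
$$\dim W(R)\ge2. \tag{5}$$
Thus $W(R)$ has a non-zero vector in common with every linear hyperplane. The next lemma provides a substitute for smaller subspaces. It is needed only when $k<m$.

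**Lemma 2.** *Let $R_0\in SO(p)$ and let $F$ be a non-zero proper subspace. There is an $R\in SO(p)$ that agrees with $R_0$ on $F$ and has $F\cap W(R)\ne\{0\}$.*

*Proof.* If $R_0z=-z$ for some non-zero $z\in F$, take $R=R_0$. Otherwise define a linear map $A_0$ on $F'=(R_0+\mathrm{Id})F$ by
$$A_0(R_0z+z)=R_0z-z,\qquad z\in F.$$
We have $g^TA_0g=0$ for $g\in F'$. So with respect to $F'\oplus F'^\perp$, the map has the form $A_0=\binom{K}{N}$ with $K$ skew-symmetric.

Parrott's theorem [14] states that if the first block row and the first block column of a $2\times2$ block matrix are given, the last block can be chosen so that the operator norm equals the larger of their two norms. Apply it with the column $A_0$ and the row $(K,\,-N^T)=-A_0^T$. The skew-symmetric part $A$ of the completed matrix extends $A_0$ and has $\|A\|=\|A_0\|$.

The rotation $R=(\mathrm{Id}+A)(\mathrm{Id}-A)^{-1}$ maps $g-Ag$ to $g+Ag$. Taking $g=R_0z+z$ shows that $Rz=R_0z$ for $z\in F$. For any non-zero $z=g-Ag$,
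$$\frac{|Dz|^2}{|z|^2}=\frac{4|Ag|^2}{|g|^2+|Ag|^2}.$$
This increases with $|Ag|/|g|$, so it is maximized by some $g\in F'$. The corresponding $z$ lies in $F\cap W(R)$. □

For a positive semidefinite matrix $G$ of rank $s\ge1$, let $G^+$ be its pseudoinverse and $Q$ the orthogonal projection onto its kernel. Define
$$q_G(z)=z^TG^+z+|Qz|^2\operatorname{tr}G^+ .$$
The next two lemmas show that this one quadratic form governs both the extrapolation error and the change in volume.

**Lemma 3.** *Let $X,Y\in\mathbb{R}^{p\times s}$ with $1\le s\le p-1$. Assume that $U=(X+Y)/2$ has rank $s$, and put $G=UU^T$. Some minimizer $R$ of $\|RX-Y\|_F$ over $SO(p)$ satisfies*
$$|Dz|^2\le q_G(z)\,\|X-Y\|_F^2\quad\text{for all } z\in\mathbb{R}^p.$$
*If $s=p-1$, then every minimizer does.*

*Proof.* We first find a unit vector $c\in\mathbb{R}^s$ with $Xc\in W(R)$. If $X$ has a non-trivial kernel, take $c$ in the kernel. If $X$ has rank $s=p-1$, then $c$ exists by (5). In both cases $R$ may be any minimizer. In the remaining case, apply Lemma 2 to a minimizer and the range of $X$. This does not change $RX$, so the result is still a minimizer.

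Let $P=\mathrm{Id}-Q$ and $\tau=1/\operatorname{tr}G^+$. No positive eigenvalue of $G$ is smaller than $\tau$. Hence $G-\tau P\succeq0$ and $|Uc|^2\ge\tau$. Since $q_G(z)=z^T(G+\tau Q)^{-1}z$,
$$|Dz|^2\le q_G(z)\,\|D(G+\tau Q)D^T\|.$$
Write $G+\tau Q=\tau\,\mathrm{Id}+(G-\tau P)$ and bound the contribution of the second part by its trace. This gives
$$\|D(G+\tau Q)D^T\|\le\tau\|D\|^2+\|DU\|_F^2-\tau\|DP\|_F^2 .$$
Let $B=\|D\|^2\,\mathrm{Id}-D^TD$. Every unit vector $f$ in the range of $U$ has $|Df|\le\|DP\|_F$, and therefore
$$|Dz|^2\le q_G(z)\left(\|DU\|_F^2+\tau f^TBf\right). \tag{6}$$

Now take $f=Uc/|Uc|$. The matrix $B$ vanishes on $W(R)$, and
$$0\preceq B\preceq4\,\mathrm{Id}-D^TD=E^TE.$$
With $Z=RX-Y$ we have $2Uc=EXc-Zc$, where $EXc\in W(R)$. Hence
$$\tau f^TBf\le(Uc)^TB(Uc)=\tfrac14(Zc)^TB(Zc)\le\tfrac14\|EZ\|_F^2 .$$
Insert this in (6) and apply Lemma 1. □

Let $\sigma_s(G)$ denote the $s$th elementary symmetric function of the eigenvalues of $G$. It equals the sum of the principal $s\times s$ minors.

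**Lemma 4.** *If $G\succeq0$ has rank $s\ge1$, then $\sigma_s(G+zz^T)=\sigma_s(G)\,(1+q_G(z))$.*

*Proof.* Assume $G=\operatorname{diag}(\gamma_1,\dots,\gamma_s,0,\dots,0)$. The principal minor of $G+zz^T$ on $\{1,\dots,s\}$ is $\sigma_s(G)(1+\sum_{l\le s}z_l^2/\gamma_l)$. Replacing one index $l\le s$ by an index $j>s$ gives the minor $\sigma_s(G)z_j^2/\gamma_l$. All other principal $s\times s$ submatrices are singular. Summing proves the claim. □

*Proof (Theorem 1).* By (1), it suffices to prove (3).

*Step 1: the fit of a sample.* Let $S\subseteq I$ have size $k$. In the rotation problem, let $X$ and $Y$ have the columns $\sqrt{w_i}\,x_i$ and $\sqrt{w_i}\,y_i$ for $i\in S$. The fits are the minimizers of $\|RX-Y\|_F$, and $\|X-Y\|_F^2\le k$.

In the registration problem, put $w=\sum_{S}w_i$ and let a bar denote the weighted mean over $S$. Move the origin to $\bar u$, which changes neither residuals nor displacements. Form the same two matrices and multiply them on the right by a $k\times(k-1)$ matrix whose columns are an orthonormal basis of the complement of $(\sqrt{w_i})_{i\in S}$. Call the results $X$ and $Y$. Then
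$$\sum_{i\in S}w_ir_i(T)^2=\|RX-Y\|_F^2+w\,|t-E\bar v|^2 .$$
So the fits are given by the minimizers $R$ of $\|RX-Y\|_F$, with $t=E\bar v$. Evaluating the same formula at the identity gives $\|X-Y\|_F^2+4w|\bar v|^2\le k$.

In both problems, with the term $w|t|^2$ absent for rotations, every fit therefore satisfies
$$\|X-Y\|_F^2+w|t|^2\le k. \tag{7}$$
Put $U=(X+Y)/2$, so that $G=UU^T=\sum_Sw_iu_iu_i^T$. By Lemma 1 and (7),
$$\sum_{i\in S}w_i|Du_i+t|^2=\|DU\|_F^2+w|t|^2\le k. \tag{8}$$
In particular, (3) holds for $j\in S$.

*Step 2: volumes.* In the rotation problem, let $V(S)$ be the Gram determinant of the vectors $\sqrt{w_i}\,u_i$, $i\in S$. As in [8], the Cauchy–Binet formula gives, for every index set $J$,
$$\sum_{S\subseteq J,\ |S|=k}V(S)=\sigma_k\Big(\sum_{i\in J}w_iu_iu_i^T\Big). \tag{9}$$

In the registration problem, let $V(S)$ be $\prod_Sw_i$ times the Gram determinant of the $k-1$ differences $u_i-u_{i_0}$, where $i_0\in S$ is arbitrary. Let $G_J$ be the weighted scatter matrix of $\{u_i\}_{i\in J}$ about their weighted mean. Then
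$$\sum_{S\subseteq J,\ |S|=k}V(S)=\Big(\sum_{i\in J}w_i\Big)\,\sigma_{k-1}(G_J). \tag{10}$$
To see this, centre the points at that mean, apply (9) to the vectors $(u_i,\lambda)\in\mathbb{R}^{p+1}$, and compare the coefficients of $\lambda^2$.

*Step 3: positive volume.* Choose $S\subseteq I$ of size $k$ with maximal $V(S)$, and assume $V(S)>0$. Then $U$ has full column rank. Take the fit provided by Lemma 3. If $k=m$, then $U$ has $p-1$ columns and every fit qualifies. For registration with $k=1$ there are no columns, and we take $R=\mathrm{Id}$ and $q_G=0$.

Let $j\in I\setminus S$ and $J=S\cup\{j\}$. The left sides of (9) and (10) have $k+1$ terms, each at most $V(S)$.

In the rotation problem, Lemma 4 gives $1+w_jq_G(u_j)\le k+1$. By Lemma 3 and (7), $|Du_j|^2\le k\epsilon_j^2\cdot k$, which is (3).

In the registration problem, $G_J=G+\frac{ww_j}{w+w_j}u_ju_j^T$. Hence
$$k+1\ \ge\ \frac{w+w_j}{w}\Big(1+\frac{ww_j}{w+w_j}\,q_G(u_j)\Big)=1+w_j\Big(\frac1w+q_G(u_j)\Big).$$
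Lemma 3, the Cauchy–Schwarz inequality and (7) now give
$$|Du_j+t|\le\sqrt{q_G(u_j)}\,\|X-Y\|_F+|t|\le\sqrt{q_G(u_j)+1/w}\,\sqrt k\le k\epsilon_j .$$

*Step 4: zero volume.* Suppose that all samples of size $k$ have $V(S)=0$. Put $\hat u_i=u_i/\epsilon_i$ for rotations and $\hat u_i=(u_i,1)/\epsilon_i$ for registration. For $i\in I$ these vectors span a space of dimension $k'<k$. Choose among them a basis of maximal $k'$-dimensional volume. By Cramer's rule, every $\hat u_j$ has coefficients in $[-1,1]$ in this basis.

Extend the index set of the basis to any sample $S\subseteq I$ of size $k$, and take any fit. The vector $(Du_j+t)/\epsilon_j$ is linear in $\hat u_j$, so by (8) and Cauchy–Schwarz its length is at most $\sqrt{k'k}\le k$. □

The midpoints depend on $T^*$, so the sample has to be found by enumeration, as in RANSAC. If it must be chosen from the source points alone, as in [4, 10], the factor is still linear.

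**Proposition 1.** *Let $I$ be a set of at least $m$ inliers to some transformation. From the points $x_i$ and thresholds $\epsilon_i$, $i\in I$, alone, one can choose a minimal sample all of whose fits satisfy $r_j\le(2m+1)\epsilon_j$ for $j\in I$.*

*Proof.* Repeat the proof with $k=m$ and with $x_i$ in place of $u_i$. The volumes are now unaffected by $T^*$, which we again take to be the identity. A fit is at least as good as the identity on $S$, so the triangle inequality replaces (8) by
$$\sum_{i\in S}w_i|Tx_i-x_i|^2=\|DX\|_F^2+w|t|^2\le4m.$$
If the volume is positive, the range of $X$ contains a unit vector $f\in W(R)$ by (5). The derivation of (6), with $X$ in place of $U$ and $G=XX^T$, gives $|Dz|^2\le q_G(z)\|DX\|_F^2$. Steps 3 and 4 then yield $|Tx_j-x_j|\le2m\epsilon_j$, and $|x_j-y_j|\le\epsilon_j$. □

## 4. Optimality

We now extend the example from the introduction to all dimensions.

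**Theorem 2.** *For every $p\ge2$ and $\eta>0$ there are $m+1$ correspondences with thresholds, all inliers to the identity, such that every exact solver, on every minimal sample, gives $r_j>(m+1-\eta)\epsilon_j$ for the omitted correspondence $j$.*

*The thresholds can be taken equal in the rotation problem, even with unit vectors, and in the registration problem with $p$ odd. For registration with $p$ even and equal thresholds, the statement holds with $m-\eta$ in place of $m+1-\eta$.*

*Proof.* Take non-zero numbers $c_0,\dots,c_m$, with sum zero in the registration problem. Choose $a_1,\dots,a_m\in\mathbb{R}^{p-1}$ that are linearly independent for rotations and affinely independent for registration. Define $a_0$ by $\sum c_ia_i=0$. Then any $m$ of the points are independent in the same sense.

Let $M$ be the reflection that negates the last coordinate of $\mathbb{R}^p$. For fixed $\rho_i>0$ and small $h>0$, set
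$$x_i=\big(a_i,\,-\tfrac12h\rho_i\operatorname{sign}c_i\big),\qquad y_i=Mx_i,\qquad\epsilon_i=h\rho_i .$$
The identity has $r_i=\epsilon_i$.

The sample that omits $j$ spans a hyperplane $H_j$. It is the graph of a function $g_j$ with slope $O(h)$, linear for rotations and affine for registration. A transformation with zero residuals on the sample agrees with $M$ on $H_j$ and preserves orientation. There is exactly one, namely reflection in $H_j$ followed by $M$. It has $r_j=2\operatorname{dist}(x_j,H_j)$.

Since $\sum_ic_ig_j(a_i)=0$, the vertical distance from $x_j$ to $H_j$ is $h\sum_i|c_i|\rho_i/(2|c_j|)$. Therefore
$$r_j=\big(1+O(h^2)\big)\,\frac{h\sum_i|c_i|\rho_i}{|c_j|}. \tag{11}$$
With $\rho_i=1/|c_i|$, the ratio $r_j/\epsilon_j$ tends to $m+1$ for every $j$.

For rotations, take all $c_i=1$ and let the $a_i$ form a regular simplex centred at the origin. All vectors then have the same length and can be scaled to unit length. For registration with $p$ odd, take equally many $c_i=1$ and $c_i=-1$. In both cases the thresholds are equal.

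For $p$ even and equal thresholds, take all $\rho_i=1$. Let $p/2$ of the $c_i$ equal $1$ and the other $p/2+1$ equal $-p/(p+2)$. Then $\sum|c_i|=p=m$ and $|c_j|\le1$, so (11) gives the last claim. □

Together, Theorems 1 and 2 show that the answer to Problem 1 is $C=m+1$.

## 5. Fitting Under the Truncated $L_2$-Norm

Fix $\epsilon>0$ and let
$$L(T)=\sum_{i=1}^n\min\{r_i(T)^2,\epsilon^2\},\qquad L^*=\min_TL(T).$$
The minimum exists, since it is the best of finitely many least-squares problems, one for each inlier set. We would like to apply Theorem 1 with the optimal residuals as thresholds. These are unknown, so the weights are taken from a grid.

**Theorem 3.** *Let $1\le k\le m$ and $0<\eta\le1$. There is a sample of size $k$, with weights in*
$$\big\{(1+\eta)^{-a}:a=0,1,\dots,\lceil\log_{1+\eta}(n/\eta)\rceil\big\},$$
*that has a fit $T$ with*
$$L(T)\le\big(1+(1+2\eta)k^2\big)L^*.$$
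*If $k=m$, the sample and weights can be chosen so that every fit satisfies this.*

*Proof.* Let $T^*$ be optimal, normalized to be the identity, and let $I=\{i:r_i(T^*)\le\epsilon\}$.

If $|I|<k$, then $L^*\ge(n-k+1)\epsilon^2\ge n\epsilon^2/k$, so every $T$ has $L(T)\le kL^*$. If $L^*=0$, then $T^*$ is a fit of every sample. For $k=m$ and $L^*=0$, choose a sample whose linear span, or affine span for registration, has maximal dimension. It either spans a hyperplane or contains all $x_i$ in its span, and so all its fits have zero loss.

Otherwise, for $i\in I$, put $\epsilon_i^2=(\eta L^*/n)(1+\eta)^{a_i}$, where $a_i$ is the least non-negative integer for which $\epsilon_i\ge r_i(T^*)$. Since $r_i(T^*)^2\le L^*$, the weights $\epsilon_i^{-2}$ lie in the grid up to a common factor. Moreover,
$$\sum_{i\in I}\epsilon_i^2\le\eta L^*+(1+\eta)\sum_{i\in I}r_i(T^*)^2\le(1+2\eta)L^*.$$
Take $S$ and $T$ from Theorem 1.

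By [2, Lemma 1], a minimizer of $L$ also minimizes the sum of squared residuals over its own inlier set. The first-order conditions at the identity say that $\sum_Iv_iu_i^T$ is symmetric and, for registration, that $\sum_Iv_i=0$. As $D^TE=R^T-R$ is skew-symmetric, it follows that
$$\sum_{i\in I}(Du_i+t)^TEv_i=0.$$
Hence, by (1) and (3),
$$\sum_{i\in I}r_i(T)^2=\sum_{i\in I}|Du_i+t|^2+\sum_{i\in I}|Ev_i|^2\le k^2\sum_{i\in I}\epsilon_i^2+\sum_{i\in I}r_i(T^*)^2.$$
Each correspondence outside $I$ costs $\epsilon^2$ under $T^*$ and at most $\epsilon^2$ under $T$. □

Although $L$ treats all correspondences alike, the weights cannot be dropped.

**Theorem 4.** *Let $\eta>0$.*

*(a) For every $n\ge4$ there is a planar registration instance with $n$ correspondences and $L^*>0$, in which every equally weighted fit of a minimal sample has $L\ge(n/4-\eta)L^*$.*

*(b) For both problems and every $p\ge2$ there is an instance with $L^*>0$, in which every exact solver, on every minimal sample, gives $L\ge(m+1-\eta)L^*$.*

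*Proof.* We use $\epsilon=1$ in both parts.

(a) Let $\delta=2/\sqrt n$. Put $x_i=(i\gamma,0)$ and $y_i=(-i\gamma,0)$ for $i<n$, and $x_n=(1,0)$ and $y_n=(1+\delta,0)$. Let $\gamma\to0^+$. The loss of the identity tends to $4/n$.

A pair that avoids $n$ is fitted by the half-turn about the origin, which has $r_n>1$ and hence loss $1$. A pair that contains $n$ is fitted by a pure translation tending to $(\delta/2,0)$. All $n$ residuals then tend to $\delta/2$, so the loss tends to $1$.

(b) Use the instance of Theorem 2 with $\rho_i=1/|c_i|$, and let $h\to0$. When all $|c_i|=1$, the identity has loss $(m+1)h^2$. By (11), every sample gives loss $(1+o(1))(m+1)^2h^2$. This covers rotations and odd $p$.

For registration with $p$ even, take $c_0=2$ and let the other $c_i=\pm1$ have sum $-2$. Replace correspondence $0$ by four copies, whose heights are changed by $0,h^2,2h^2,3h^2$, keeping $y=Mx$. The identity has loss $(1+o(1))(m+1)h^2$. By the computation behind (11), a sample with at most one copy has loss at least $(1+o(1))(m+1)^2h^2$.

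A sample with two or more copies still has a transformation with zero residuals, and any such transformation reverses the last coordinate direction. If its loss were $O(h^2)$ along a sequence $h\to0$, its rotation part would tend to the identity on $\mathbb{R}^{p-1}$. Its determinant would then tend to $-1$, which is impossible. □

## 6. Applications

### 6.1. Exhaustive RANSAC and Outlier Rejection

Call $\{i:r_i(T)\le(m+1)\epsilon_i\}$ the *enlarged consensus set* of $T$. By Theorem 1, every inlier set of size at least $m$ is contained in the enlarged consensus set of the fit of some minimal sample.

The largest enlarged consensus set found by exhaustive RANSAC is therefore a certified upper bound on the maximum number of inliers, provided that this maximum is at least $m$. Likewise, if a transformation with $K\ge m$ inliers is known, a correspondence that lies in no enlarged consensus set of size at least $K$ belongs to no maximum inlier set and can be discarded.

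With a common threshold $\epsilon$, the enlarged threshold is $3\epsilon$ for stitching and image registration, and $4\epsilon$ for 3D registration. For stitching and 3D registration, Theorem 2 shows that the certificate fails for any smaller multiple. Taking $k=2$ in 3D registration leaves a free rotation and gives $3\epsilon$, compared with $4\epsilon$ in [5].

### 6.2. Random Samples

Theorem 1 also gives a guarantee for random all-inlier samples, with no assumption on the geometry.

**Corollary 1.** *Let $I$ be a set of inliers to some transformation, and let $m<s\le|I|$. Fix a fit for each minimal sample $S\subseteq I$, and let $\mu(S)$ be the fraction of $I\setminus S$ in its enlarged consensus set. For uniformly random $S$,*
$$\mathbb{E}\,\mu(S)^{s-m}\ge\binom{s}{m}^{-1}.$$
*In particular, $\mathbb{E}\,\mu(S)\ge1/(m+1)$.*

*Proof.* Draw a uniform $s$-subset $J\subseteq I$ and then a uniform $m$-subset $S\subseteq J$. By Theorem 1 applied to $J$, the enlarged consensus set contains $J$ with probability at least $\binom sm^{-1}$. Given $S$, the set $J\setminus S$ is drawn without replacement from $I\setminus S$, so the conditional probability of this event is at most $\mu(S)^{s-m}$. □

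### 6.3. Image Registration and Stitching

For these two problems, the fits of a single correspondence form a family parameterized by one angle $\alpha$. This is the family that is swept in the outlier rejection step of [2]. Weights play no role when $k=1$, so letting $\eta\to0$ in Theorem 3 shows that one of the $n$ families contains a transformation with $L\le2L^*$.

On each family, $r_j^2$ is an affine function of $(\cos\alpha,\sin\alpha)$. Thus $L$ can be minimized by sorting the $\mathcal{O}(n)$ threshold crossings and keeping running sums. This gives a 2-approximation in $\mathcal{O}(n^2\log n)$ arithmetic operations. By Theorem 4(b), that worst-case ratio is better than what any exact two-point solver achieves by trying all pairs.

## 7. Conclusions

We have shown that the best minimal sample amplifies the inlier thresholds by at most $m+1$, and that this is optimal with individual thresholds. The factor is set by the number of sampled correspondences, although the number of model parameters grows quadratically with the dimension.

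Two gaps remain. For registration in even dimensions with a common threshold, we have only located the factor between $m$ and $m+1$. For the truncated $L_2$-loss, the best ratio attainable from weighted minimal samples lies between $m+1$ and $m^2+1$.
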